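# The Limit Sets of Bounded Asynchronous Stochastic Iterations under Arbitrary Robbins–Monro Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem of Jaakkola, Jordan and Singh (1994) allows each component of a learning algorithm its own random Robbins–Monro learning rates, but it requires a maximum norm contraction. We keep the freedom in the learning rates and drop the contraction. For any locally bounded mean update, and for the class of noises with summable conditional variances, we characterize exactly the sets that can occur as limit sets of bounded runs. The criterion is stated in terms of semiconcave Lyapunov functions. It cannot be replaced by stability of the associated differential equations, even stability under all time-varying relative rates.

For linear algorithms with one learning rate per parameter, however, such stability is necessary and sufficient, and boundedness need not be assumed. As applications we prove convergence under arbitrary Robbins–Monro rates for discounted tabular quantile TD learning, for discounted tabular Q-learning with clipped errors, and for linear TD(λ) on an absorbing chain when λ is close enough to one.

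---

A learning agent seldom controls how often each of its estimates is revised. Some states are visited constantly and others rarely, and the proportions change as the agent learns. A convergence theory for such an agent should ask as little as possible about the relative sizes of its learning rates.

Jaakkola, Jordan and Singh (1994) and Tsitsiklis (1994) showed that nothing need be asked when the mean update is a maximum norm contraction. It suffices that the rates of each component have an infinite sum and a finite sum of squares. Jaakkola et al. close by suggesting that their theorem extends to processes without the contraction property. How far it extends is the subject of this paper.

Later work has followed two lines. One allows general learning rates but retains contraction or monotonicity (Bertsekas & Tsitsiklis, 1996; Yu & Bertsekas, 2013; Karandikar & Vidyasagar, 2021). The other allows general mean updates and compares the algorithm with a differential equation. With a single learning rate, the limit sets of bounded runs are internally chain transitive (Benaïm, 1999; Benaïm, Hofbauer, & Sorin, 2005). To obtain convergence, the asynchronous versions of this theory require the components to advance at comparable speeds (Borkar, 1998; Perkins & Leslie, 2012; Yu, Wan, & Sutton, 2024). To our knowledge, the limit sets have not been characterized when both the mean update and the rates are arbitrary.

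Theorem 1 gives such a characterization for bounded runs. Its first half restricts the possible limit sets. Its second half realizes every set that has not been excluded, using history-dependent rates and martingale noise with summable variances. The theorem is therefore exact for this class of noises, which goes back to Dvoretzky (1956) and is wider than the class used by Jaakkola et al.

We first define the processes and state the theorem. We then apply it to non-contractive forms of Q-learning and TD learning. Finally we treat linear algorithms, for which the criterion simplifies and is exact for each individual noise model. The longer proofs follow the conclusions.

## Asynchronous stochastic iterations

Suppose that an estimate in $\mathbb R^d$ can receive $K$ types of update. A type might be a component of a table, a block of weights, or a sampled state-action pair. Let $H_k(x)\subset\mathbb R^d$ be the nonempty set of possible mean updates of type $k$ at $x$. We assume only that these sets are uniformly bounded when $x$ ranges over a bounded set. Consider

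$$X_{n+1}=X_n+\sum_{k=1}^K\alpha_n(k)\,b_n(k)+\xi_n,\qquad b_n(k)\in H_k(X_n). \tag{1}$$

The variables $X_n$, $\alpha_n$ and $b_n$ are measurable with respect to the past $P_n$, and $\xi_n$ has finite conditional second moment. We write $|\cdot|$ for the Euclidean norm. The process is *admissible* if the following hold with probability one (w.p.1).

1) For every $k$, $\alpha_n(k)\in[0,1]$, $\sum_n\alpha_n(k)=\infty$ and $\sum_n\alpha_n(k)^2<\infty$.

2) If $X_n$ is bounded, then $\sum_n\big(|\mathrm E\{\xi_n|P_n\}|+\mathrm E\{|\xi_n|^2|P_n\}\big)<\infty$.

Rates satisfying condition 1 will be called *Robbins–Monro rates*. No relation between the rates of different types is imposed.

The process is *tabular* if $K=d$ and every vector in $H_i(x)$ is a multiple of the coordinate vector $e_i$. Theorem 1 of Jaakkola et al., with its two learning rates equal and its weights scaled to one, concerns the tabular case

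$$H_i(x)=\big[-\gamma\|x\|_\infty-x_i,\ \gamma\|x\|_\infty-x_i\big]\,e_i,\qquad \gamma<1. \tag{2}$$

Their variance bound implies condition 2.

## Limit sets

A function $V:\mathbb R^d\to\mathbb R$ is *semiconcave* if $V(x)-C|x|^2$ is concave for some $C>0$. Any function with a Lipschitz gradient is an example. A semiconcave function has one-sided directional derivatives $V'(x;v)$ and satisfies

$$V(x+v)\le V(x)+V'(x;v)+C|v|^2. \tag{3}$$

We call a semiconcave $V$ a *potential* on an open set $U$ if

$$V'\Big(x;\sum_k a_kb_k\Big)\le 0\qquad\text{for all }x\in U,\ a_k\ge0,\ b_k\in H_k(x). \tag{4}$$

It *penalizes* type $j$ if (4) holds with $-a_j$ on the right. A nonempty compact set $L$ is *persistent* if

(A) every potential on a neighborhood of $L$ is constant on $L$, and

(B) no potential on a neighborhood of $L$ penalizes any type.

**Theorem 1** *Let $H_1,\dots,H_K$ be as above.*

*1) For every admissible process, w.p.1 on the event that $X_n$ is bounded, the set of limit points of $X_n$ is persistent.*

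*2) For every persistent set $L$ and every $\epsilon>0$, there is an admissible process with $\mathrm E\{\xi_n|P_n\}=0$ which, with probability at least $1-\epsilon$, is bounded and has limit set exactly $L$.*

*Consequently, the bounded runs of every admissible process converge w.p.1 to points of a given set $Z$ if and only if every persistent set is a single point of $Z$.*

Describing recurrence through Lyapunov functions is an idea of Auslander (1964) and Conley (1978). Fathi and Pageault (2015) showed that Lipschitz Lyapunov functions correspond to perturbations of small total length. Theorem 1 shows that semiconcave functions correspond to martingale perturbations of small total variance. Condition (B) accounts for the requirement that every type of update be used without end.

The criterion is particularly simple for tabular processes with $H_i(x)=[l_i(x),u_i(x)]e_i$, where $l_i$ and $u_i$ are continuous. Given (A), condition (B) then says that *$L$ meets each of the sets $Z_i=\{l_i\le0\le u_i\}$*.

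To see this, note that (A) makes $L$ connected, since a smooth function of compact support that is locally constant near $L$ is a potential. If $L$ misses $Z_i$, the mean update of component $i$ has one sign and is bounded away from zero near $L$. A multiple of $x_i$ then penalizes type $i$. If $L$ meets $Z_i$, the choice $b_i=0$ shows that nothing penalizes type $i$. Thus the persistent sets depend only on the *signs* of $l_i$ and $u_i$.

We can now recover the contraction theorem for bounded runs. Let $L$ be persistent for (2), and suppose that $\rho=\max_L\|x\|_\infty>0$. By symmetry, assume that $x_i=\rho$ somewhere on $L$. For $\gamma\rho<s<\rho$, the function $(x_i-s)_+^2$ is a potential near $L$. Hence $x_i=\rho$ throughout $L$, so $L$ misses $Z_i$. This contradiction gives $L=\{0\}$.

The next example shows why differential equations cannot decide the question. In the plane take three types of update,

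$$b_1(x)=(x_2-x_1)e_1,\qquad b_2(x)=(x_1-x_2)e_2,\qquad b_3(x)=-x. \tag{5}$$

These are the mean updates of undiscounted TD(0) on a two-state cycle, together with weight decay. Along any solution of $\dot x=\sum_ka_k(t)b_k(x)$ with $a_k\ge0$, the maximum norm decays at rate at least $a_3(t)$. Every solution with $\int a_3=\infty$ therefore tends to zero.

Nevertheless, the segment $L$ from $(0,0)$ to $(1,1)$ is persistent. Condition (B) holds because all three updates vanish at the origin. For (A), let $V$ be a potential near $L$ and let $p\in L$. Because of $b_1$, the function $t\mapsto V(p+te_1)$ has a local minimum at zero. Both directional derivatives there are nonnegative, and semiconcavity makes their sum nonpositive, so both vanish. The path from $p+te_1$ to $p+t(1,1)$ follows $b_2$. By (3),

$$V(p+t(1,1))\le V(p+te_1)\le V(p)+Ct^2$$

for small $t$ of either sign. Hence $V$ is constant on $L$.

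The mechanism is a ratchet. After noise has displaced $x_1$, the schedule can either restore $x_1$ or let $x_2$ follow it. In this way it accumulates displacements of one sign. Since the maximum norm is not constant on $L$, the example also shows that Lipschitz functions cannot replace semiconcave ones in Theorem 1.

## Convergence proof for Q-learning with bounded corrections

Many algorithms pass the prediction error through a bounded function $\psi$ before using it. For Q-learning with cost $c$ and successor state $s'$, the rule is

$$Q(s,u)\leftarrow Q(s,u)+\alpha\,\psi\big(c+\gamma\min_vQ(s',v)-Q(s,u)\big). \tag{6}$$

Error clipping (Mnih et al., 2015) is one instance. Quantile TD learning (Dabney, Rowland, Bellemare, & Munos, 2018) stores $q$ numbers per state, with levels $\tau_k\in(0,1)$, and uses

$$\theta(s,k)\leftarrow\theta(s,k)+\alpha\Big(\tau_k-\frac1q\sum_{j=1}^q\mathbf 1\{c+\gamma\theta(s',j)<\theta(s,k)\}\Big). \tag{7}$$

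If the slopes of an unbounded $\psi$ lie between two positive constants, the contraction theory applies to (6) (Shen, Tobia, Sommer, & Obermayer, 2014). For bounded $\psi$, the mean update may be discontinuous and may vanish on a continuum. Rowland et al. (2024) used differential inclusions to show that (7) approaches its set of fixed points. They do not need square-summable rates, but their asynchronous result restricts the schedule. We obtain convergence to a single point under every Robbins–Monro schedule.

**Theorem 2** *Let $X_{n+1}(i)=X_n(i)+\alpha_n(i)F_n(i)$ for $i=1,\dots,d$, and assume the following.*

*1) The $\alpha_n(i)$ are Robbins–Monro rates and $|F_n(i)|\le B$ for a constant $B$.*

*2) Whenever $\alpha_n(i)>0$, $\mathrm E\{F_n(i)|P_n\}=\mu_i(X_n,X_n(i))$, where*

$$\mu_i(x,t)=\mathrm E_\omega\,\psi_i\big(G_i(x,\omega)-t\big).$$

*3) Each $\psi_i$ is bounded, is nondecreasing, and takes both positive and negative values.*

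*4) The real random targets satisfy $|G_i(x,\omega)-G_i(y,\omega)|\le\gamma\|x-y\|_\infty$, where $\gamma<1$.*

*Then $X_n$ converges w.p.1 to a possibly random point $x$ with $T_i^-(x)\le x_i\le T_i^+(x)$ for all $i$, where*

$$T_i^-(x)=\sup\{t:\mu_i(x,t)>0\},\qquad T_i^+(x)=\inf\{t:\mu_i(x,t)<0\}.$$

**Proof.** The function $\mu_i(x,t)$ is nonincreasing in $t$. It is positive for large negative $t$ and negative for large positive $t$. Thus $T_i^-\le T_i^+$ are finite, and assumption 4 makes both $\gamma$-Lipschitz in the maximum norm. Put $h_i(x)=\mu_i(x,x_i)$. Then

$$h_i(x)>0\ \Rightarrow\ x_i\le T_i^-(x),\qquad h_i(x)<0\ \Rightarrow\ x_i\ge T_i^+(x). \tag{8}$$

The process is admissible with $H_i(x)=\{h_i(x)e_i\}$.

We first prove boundedness. The martingale $M_n=\sum_{k<n}\xi_k$ converges w.p.1, so $M^*=\sup_n\|M_n\|_\infty$ is finite. Let $Y_n=X_n-M_n$ and $c_0=\max_{i,\pm}|T_i^\pm(0)|$. A component of $Y_n$ moves by at most $B$ in one step. By (8), it can increase only if it is at most $c_0+2M^*+\gamma\|Y_n\|_\infty$. The symmetric statement holds for decreases. Hence $Y_n$ cannot leave any cube $\|y\|_\infty\le R$ with $R\ge(c_0+2M^*+B)/(1-\gamma)$.

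By Theorem 1, the limit set $L$ is persistent. Suppose that the minimum and maximum of $x_i$ on $L$ are $\ell<u$. We claim that some $x\in L$ has $x_i=u\le T_i^-(x)$. Otherwise, by compactness, there is $s\in(\ell,u)$ such that the closed set $\{x:s\le x_i\le T_i^-(x)\}$ misses $L$. By (8), $(x_i-s)_+^2$ is a potential on its complement. This contradicts (A).

In the same way, some $y\in L$ has $y_i=\ell\ge T_i^+(y)\ge T_i^-(y)$. Therefore

$$u-\ell\le T_i^-(x)-T_i^-(y)\le\gamma\,\mathrm{diam}_\infty L.$$

Maximizing over $i$ shows that $L$ is a single point $x$.

If $x_i<T_i^-(x)$, then for small $r>0$ and $\|y-x\|_\infty<r$ we have $h_i(y)\ge\mu_i(x,x_i+2r)>0$. A negative multiple of the $i$th coordinate then penalizes type $i$, contrary to (B). The case $x_i>T_i^+(x)$ is symmetric. □

For finite state and action spaces and $\gamma<1$, the theorem covers (6) directly. It covers (7) with $\psi_k(\delta)=\tau_k-\mathbf 1\{\delta<0\}$ and target $c+\gamma\theta(s',J)$, where $J$ is uniform on $\{1,\dots,q\}$. No moment condition on the costs is needed.

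In the limit, each $\theta(s,k)$ is a $\tau_k$-quantile of its target. The limit of (6) solves Bellman's equation with the mean replaced by the measure of location defined by $\psi$. It need not be $Q^*$.

## The TD(λ) algorithm with a linear representation

Jaakkola et al. analyze TD(λ) for a table of values and leave other representations aside. We consider predictions $\phi(i)^\top\theta$, with a separate learning rate for each weight.

Take a finite absorbing Markov chain whose nonterminal states are all accessible from the starting distribution. Let the costs have finite variances, and let $\gamma,\lambda\in[0,1]$ with $\gamma\lambda<1$. The matrix $\Phi$ with rows $\phi(i)^\top$ is assumed to have independent columns, and $\phi=0$ at the terminal state. For a sequence $i_1,\dots,i_m$ ending in absorption, put

$$z_t=\sum_{k\le t}(\gamma\lambda)^{t-k}\phi(i_k),\qquad \delta_t(\theta)=c_{i_t}+\big(\gamma\phi(i_{t+1})-\phi(i_t)\big)^\top\theta.$$

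The matrix $D_n=\mathrm{diag}(\alpha_n)$ is chosen before the $n$th independent sequence is drawn. The batch algorithm is

$$\theta_{n+1}=\theta_n+D_n\sum_{t=1}^m z_t\,\delta_t(\theta_n). \tag{9}$$

The on-line algorithm adds each term as it becomes available and evaluates $\delta_t$ at the current weights.

Let $P$ be the transition matrix on the nonterminal states, and let $\Xi$ be the diagonal matrix of expected visits per sequence. The sum in (9) has conditional mean $A_\lambda(\theta_n-\theta^*)$, where

$$A_\lambda=\Phi^\top\Xi\,(I-\gamma\lambda P)^{-1}(\gamma P-I)\Phi \tag{10}$$

and $\theta^*$ is the usual TD fixed point. With a common learning rate, the algorithm converges to $\theta^*$ (Bertsekas & Tsitsiklis, 1996).

## Convergence of TD(λ)

We obtain the result for separate rates from a general theorem. By a *linear algorithm with mean matrix $A$* we mean a rule which, for any initial point and any history-dependent rates, produces

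$$X_{n+1}=X_n+D_nAX_n+\xi_n.$$

We require constants $C,a_0>0$ such that, whenever $|\alpha_n|\le a_0$,

$$|\mathrm E\{\xi_n|P_n\}|\le C|\alpha_n|^2(1+|X_n|),\qquad \mathrm E\{|\xi_n|^2|P_n\}\le C|\alpha_n|^2(1+|X_n|)^2. \tag{11}$$

Call $A$ *freely stable* if every solution of $\dot x=D(t)Ax$ tends to zero whenever $D(t)$ is diagonal, nonnegative, constant on each interval $[n,n+1)$, and satisfies $\int_0^\infty D_{ii}\,dt=\infty$ for all $i$. This is a continuous version of relaxation in arbitrary order, studied by Ostrowski (1954) and Kozyakin (1990).

**Theorem 3** *A linear algorithm converges to zero w.p.1, for all initial points and all Robbins–Monro rates, if and only if its mean matrix is freely stable. The freely stable matrices form an open set that contains every symmetric negative definite matrix.*

The behavior of example (5) is therefore impossible when a linear algorithm has exactly one type of update per parameter. The proof is given after that of Theorem 1.

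**Theorem 4** *Under the assumptions of the preceding section, the following hold for both the batch and the on-line algorithm.*

*1) The weights converge to $\theta^*$ w.p.1, for all initial weights and all Robbins–Monro rates, if and only if $A_\lambda$ is freely stable.*

*2) There is $\lambda_0<1$, depending on the chain, its starting distribution, the features and $\gamma$, such that $A_\lambda$ is freely stable for $\lambda\ge\lambda_0$.*

**Proof.** Set $X_n=\theta_n-\theta^*$. The traces $z_t$ are uniformly bounded, the costs have finite variances, and $m$ has a geometric tail. Thus the batch algorithm satisfies (11), with conditional mean zero.

For the on-line algorithm, let $r_t$ be the distance of the current weights from $\theta_n$ at step $t$. Then $r_1=0$ and

$$r_{t+1}\le(1+C|\alpha_n|)\,r_t+C|\alpha_n|\,|\delta_t(\theta_n)|.$$

At the end of the sequence, the two updates differ by at most

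$$C|\alpha_n|\sum_tr_t\le C^2|\alpha_n|^2\,m\,(1+C|\alpha_n|)^m\sum_t|\delta_t(\theta_n)|.$$

For small $|\alpha_n|$, the geometric tail makes the conditional second moment of this quantity $O(|\alpha_n|^4(1+|X_n|)^2)$. So (11) holds again, and Theorem 3 gives part 1.

The matrix (10) is continuous in $\lambda\in[0,1]$, and $A_1=-\Phi^\top\Xi\Phi$ is symmetric negative definite. Part 2 follows from the openness in Theorem 3. □

The condition in part 1 can fail. Take six states on a ring with a uniform start and $\gamma=1$. At each step, advance with probability $0.9$ and otherwise terminate. With $\phi(i)=(\cos(\pi i/3),\sin(\pi i/3))^\top$, the matrix $A_0$ is a positive multiple of

$$\begin{pmatrix}-0.55&0.45\sqrt3\\-0.45\sqrt3&-0.55\end{pmatrix}.$$

Relaxing the first weight almost completely, and then the second, multiplies the error in the second by about $-2$. Hence this on-policy instance of TD(0) fails to converge for some Robbins–Monro rates.

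## Conclusions

For bounded runs with arbitrary Robbins–Monro rates and noise of summable variance, semiconcave Lyapunov functions give a complete method of proof. Any compact set that they fail to exclude is the limit set of some admissible process. A maximum norm contraction is one way of supplying such functions, and Theorem 2 shows that they can also exist for discontinuous updates with many fixed points.

Theorem 1 does not establish boundedness, which we proved separately in the applications. Its converse also chooses the noise, so a particular nonlinear algorithm may converge even though its mean update has larger persistent sets. Theorem 3 removes both limitations for linear algorithms with one rate per parameter.

## Proof of Theorem 1

The first lemma gives part 1. The other three construct the process in part 2. They use the value of a martingale control problem as a separating function, a method familiar from Burkholder (1984) and Aumann and Hart (1986).

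We need the theorem of Robbins and Siegmund (1971). If $Y_n,p_n,q_n$ are nonnegative and adapted, and $\mathrm E\{Y_{n+1}|P_n\}\le Y_n+p_n-q_n$, then w.p.1 on $\{\sum p_n<\infty\}$ the sequence $Y_n$ converges and $\sum q_n<\infty$.

**Lemma 1** *Let $V$ be a potential on a bounded open set $U$, and let $X_n$ be admissible. W.p.1 on the event that $X_n\in U$ for all large $n$, the sequence $V(X_n)$ converges. If $V$ penalizes a type, this event has probability zero.*

**Proof.** Write $V=f+C|x|^2$ with $f$ concave. Take a ball containing $\overline U$ in its interior, and replace $f$ by the infimum of its supporting affine functions at points of that ball. This changes nothing near $U$. It makes $f$ globally Lipschitz and $V$ bounded below, so we may assume $V\ge0$.

Let $v_n=\sum_k\alpha_n(k)b_n(k)$. When $X_n\in U$, Jensen's inequality for $f$, followed by (3), gives

$$\mathrm E\{V(X_{n+1})|P_n\}\le V(X_n)+V'(X_n;v_n)+C'\big(|\alpha_n|^2+|\mathrm E\{\xi_n|P_n\}|+\mathrm E\{|\xi_n|^2|P_n\}\big).$$

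Start at a fixed time $N$ and stop on leaving $U$. If the process never leaves, it is bounded, so the last term is summable. The Robbins–Siegmund theorem then gives convergence of $V(X_n)$. If $V$ penalizes type $j$, it also gives $\sum_n\alpha_n(j)<\infty$, which has probability zero. Take the union over $N$. □

Now fix a persistent set $L$. For $0<r\le1$, let $U_r$ be its open $r$-neighborhood. An *$r$-plan* is a finite probability tree built from two kinds of step.

- A *drift step*, allowed only from $x\in U_r$, moves to $x+\sum_ka_kb_k$, where $a\in[0,1]^K$ and $b_k\in H_k(x)$. It costs $|a|^2$.
- A *kick*, allowed anywhere, adds a mean-zero vector $\xi$ with finitely many values. It costs $\mathrm E|\xi|^2$.

Let $\Gamma$ be the total cost along a branch, $X_{\rm end}$ the final position, and $G_j$ the sum of the rates $a_j$ used. The empty plan is allowed, and further plans may be attached at the leaves of a plan.

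**Lemma 2** *For $x,y\in L$ and $\epsilon>0$, some $r$-plan from $x$ has $\mathrm E\{\Gamma+|X_{\rm end}-y|^2\}<\epsilon$.*

**Proof.** Let $W(z)$ be the infimum of this expectation over $r$-plans from $z\in\mathbb R^d$. Then $0\le W(z)\le|z-y|^2$. If $z=tz_1+(1-t)z_2$, a plan may begin with a kick to $z_1$ or $z_2$, at cost $t|z_1|^2+(1-t)|z_2|^2-|z|^2$. It follows that $W+|\cdot|^2$ is convex, so $-W$ is semiconcave.

Let $z\in U_r$ and $v=\sum_ka_kb_k$ as in (4). For small $t>0$, beginning with a drift step gives

$$W(z)\le t^2|a|^2+W(z+tv).$$

Thus $-W$ is a potential on $U_r$. By (A), $W(x)=W(y)=0$. □

**Lemma 3** *For every type $j$ and every $\epsilon>0$, some $r$-plan starting in $U_r$ has $\mathrm E\,\Gamma+\Pr\{G_j<1\}<\epsilon$.*

**Proof.** Suppose not, and take any $r$-plan from any point. Divide each branch into episodes. An episode begins at the next drift step. It ends when its rates of type $j$ sum to at least one, or when the plan ends.

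Conditionally on its first node, an episode is an $r$-plan starting in $U_r$. Its expected cost plus its probability of ending incomplete is therefore at least $\epsilon$. At most one episode on a branch is incomplete. If $N$ is the number of episodes, we obtain $\epsilon\,\mathrm EN\le\mathrm E\,\Gamma+1$. Since $G_j\le2N$, the function

$$V(z)=\sup\ \mathrm E\{G_j-(2/\epsilon)\Gamma\},$$

with the supremum over $r$-plans from $z$, takes values in $[0,2/\epsilon]$.

As in Lemma 2, beginning with a kick shows that $V-(2/\epsilon)|\cdot|^2$ is concave. Beginning with a drift step from $z\in U_r$ gives

$$V(z)\ge ta_j-(2/\epsilon)t^2|a|^2+V(z+tv).$$

Hence $V'(z;v)\le-a_j$, contrary to (B). □

**Lemma 4** *For $x,y\in L$ and $\delta>0$, there is a plan from $x$ with $\mathrm E\,\Gamma\le\delta$ which, with probability at least $1-\delta$, stays within $\delta$ of $L$, has $G_j\ge1$ for every $j$, and ends exactly at $y$.*

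**Proof.** We use two observations. First, a prescribed displacement $v$ of length $0<\rho<1$ can be attempted by a kick. Let it equal $v$ with probability $1-\rho$ and $-(1-\rho)v/\rho$ with probability $\rho$. Its mean is zero and its cost is $\rho(1-\rho)$. Call this a *correction*.

Second, consider an $r$-plan that starts in $U_r$ and has $\mathrm E\,\Gamma<r^3$. By the inequalities of Markov and Doob, with probability at least $1-2r$, every drift step has $|a|\le r$ and every partial sum of the kicks has length at most $r$. Each position is obtained from a point of $U_r$ by at most one drift step followed by consecutive kicks. On this event, the plan therefore stays within $O(r)$ of $L$. The constants here and below depend only on $K$ and on the bound for the $H_k$ on $U_1$.

Apply Lemma 2 with $\epsilon=r^3$. The resulting plan ends within $r$ of its target with probability at least $1-r$. Adding a correction, we can transfer exactly between any two points of $L$. The expected cost, the probability of failure, and the distance from $L$ on success are all $O(r)$.

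For each $j$ in turn, take the plan of Lemma 3 with $\epsilon=r^3$, and let $z_j$ be its starting point. Transfer to a point of $L$ nearest to $z_j$, correct to $z_j$, run that plan, and correct to a nearest point of $L$. After the last type, transfer to $y$. Stop if any of these operations fails. There are $4K+1$ operations, each with the $O(r)$ bounds just described. Taking $r$ small proves the lemma. □

**Proof of Theorem 1.** For part 1, let $U$ range over the finite unions of open balls with rational centers and radii. The potentials on $U$, restricted to $\overline U$, form a subset of the separable space $C(\overline U)$. Choose a countable dense subset. For each type that can be penalized on $U$, also choose one penalizing potential. Outside a single null set, Lemma 1 holds for all of these choices.

Consider a bounded run outside this null set, with limit set $L$. Every neighborhood of $L$ contains one of our sets $U\supset L$, and the run eventually stays in $U$. No type can therefore be penalized on $U$. Each chosen potential converges along the run and so is constant on $L$. By density, the same is true of every potential on $U$. This proves (A) and (B).

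For part 2, choose a sequence $y_1,y_2,\dots$ in $L$ that has every point of $L$ as a limit point. Start at $y_1$. At stage $m$, run the plan of Lemma 4 from $y_m$ to $y_{m+1}$ with $\delta=\epsilon2^{-m}$. A drift step is a step of (1) with $\xi_n=0$, and a kick is a step with $\alpha_n=0$. If a stage fails, continue forever with rates $1/(n+1)$ and no noise. There are only countably many finite histories, so all choices are measurable.

The stages have finite total expected cost. Hence the squared rates and the conditional variances are summable w.p.1. The rates of each type have infinite sum whether or not a failure occurs, so the process is admissible. With probability at least $1-\epsilon$, no stage fails. The process then visits every $y_m$ and its distance from $L$ tends to zero. Its limit set is $L$. □

## Proof of Theorem 3

Let $\mathcal S$ be the set of finite products of matrices $e^{DA}$ with $D$ diagonal and nonnegative. For $I\subset\{1,\dots,d\}$, call such a product an *$I$-round* if its matrices $D$ vanish outside $I$ and their $i$th entries sum to at least one for every $i\in I$. A *round* is an $I$-round with $I=\{1,\dots,d\}$. We show that both properties in the theorem are equivalent to the following condition.

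(S) The set $\mathcal S$ is bounded, and no limit of rounds fixes a nonzero vector.

**Lemma 5** *If (S) fails, then $A$ is not freely stable. Moreover, for any linear algorithm with mean matrix $A$, some initial point and Robbins–Monro rates give probability at least $1/2$ of not converging to zero.*

**Proof.** We give an initial point $x_1$ and a rule for choosing, at stage $m\ge1$, a round $S_m$ and a positive tolerance. The rule ensures that $x_m\not\to0$ whenever each $x_{m+1}$ is within tolerance of $S_mx_m$.

Suppose that $\mathcal S$ is unbounded. Then $E=\{x:\sup_{S\in\mathcal S}|Sx|<\infty\}$ is a proper invariant subspace. Each $S$ is invertible, so it also preserves the complement of $E$. Start outside $E$. From $x_m\notin E$, apply a round and then a product that makes the vector large. This gives a round with $|S_mx_m|>2$. Choose the tolerance smaller than both $1$ and $\mathrm{dist}(S_mx_m,E)$.

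Suppose instead that $\mathcal S$ is bounded. Every $S\in\mathcal S$ is nonexpansive in the norm

$$\|x\|=\sup_{S\in\mathcal S}|Sx|. \tag{12}$$

Start at a vector $x$ with $\|x\|=1$ that is fixed by a limit of rounds. Choose $\|S_mx-x\|<2^{-m-2}$ and tolerance $2^{-m-2}$ in this norm. Then $\|x_m-x\|\le1/2$ for all $m$.

Following either rule exactly shows that $A$ is not freely stable. To follow it with the algorithm, replace each factor $e^{DA}$ by $N$ steps with rates $D/N$. By (11) and Gronwall's inequality, the mean square error is $O(1/N)$. The sum of the squared rates is also $O(1/N)$.

Choose $N$ so that stage $m$ misses its tolerance with conditional probability at most $2^{-m-1}$ and uses squared rates totaling at most $2^{-m}$. Rational matrices $D$ suffice, so the choices can be made measurably. After a miss, use rates $1/(n+1)$. These are Robbins–Monro rates, and with probability at least $1/2$ there is no miss. □

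The next lemma uses induction over subsystems. Related arguments appear in the theory of convergent matrix products (Vladimirov, Elsner, & Beyn, 2000).

**Lemma 6** *Under (S), there is a constant $C_0$ such that every solution of $\dot x=D(t)(Ax+w(t))$, with $D$ diagonal, nonnegative and piecewise constant, satisfies*

$$|x(t)|\le C_0\Big(|x(0)|+\sup_{s\le t}|w(s)|\Big).$$

*If $\int_0^\infty D_{ii}\,dt=\infty$ for all $i$, then also $\limsup|x(t)|\le C_0\limsup|w(t)|$.*

**Proof.** The matrix $A$ is nonsingular, since every round fixes its kernel. Fix a nonempty set $I$ with complement $J$. We first show that $A_{II}$ is nonsingular. If $u^\top A_{II}=0$ with $u\ne0$, choose $x$ with $u^\top(Ax)_I\ne0$. Run the components in $I$ at unit rate and freeze the others. Then $u^\top x_I$ has the constant nonzero derivative $u^\top A_{IJ}x_J$, contradicting the boundedness of $\mathcal S$.

Let $\mathbb R^I$ be the space of vectors vanishing outside $I$. We claim that, for some $m$, every product of $m$ $I$-rounds has norm at most $1/2$ on $\mathbb R^I$, in the norm (12). Otherwise there are arbitrarily long trajectories of $I$-rounds whose points all have norms between $1/2$ and $1$. They contain arbitrarily close pairs of points. A product of $I$-rounds is an $I$-round, so compactness gives a limit $S$ of $I$-rounds and a nonzero $y\in\mathbb R^I$ with $Sy=y$.

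Choose $z$ with $(Az)_I=0$ and $(Az)_J=-(Ay)_J$. Then $S$ fixes $y+z$, and so do all updates of components in $J$. Thus a limit of rounds fixes $y+z$, and (S) gives $y=-z$. But then $A_{II}y_I=0$, which is impossible. This proves the claim.

We now show by induction on $|I|$ that the solution of $\dot x=D(t)(A_{II}x+w)$ started from zero is bounded by a constant times $\sup|w|$. The empty set is trivial. Normalize so that $\sup|w|\le1$.

Cut time into consecutive intervals, each ending as soon as every component in $I$ has accumulated rate one. In each interval, including a final incomplete one, some component $j$ has $\int D_{jj}\le1$. Consider the response from zero during that interval. By induction, the other components are bounded by $C(1+\max_{s\le t}|x_j(s)|)$. Hence

$$|\dot x_j(t)|\le C'D_{jj}(t)\Big(1+\max_{s\le t}|x_j(s)|\Big).$$

Gronwall's inequality bounds this response by a constant independent of the interval.

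The whole response is the sum of these contributions, each carried forward by the unforced flow. By the claim, a contribution is reduced by a factor $2^{-\lfloor k/m\rfloor}$ after $k$ further complete intervals. The resulting series converges, which completes the induction.

Take $I$ to be the full set and add the unforced solution to obtain the first assertion. For the second, restart at a late time and note that the unforced solution tends to zero. □

**Proof of Theorem 3.** Lemma 5, together with Lemma 6 for $w=0$, shows that (S) is equivalent to free stability. Lemma 5 also gives necessity for the algorithm. We prove sufficiency.

Write $X_{n+1}=e^{D_nA}X_n+\eta_n$. The terms $\eta_n$ satisfy (11) with a larger constant. Fix $N$, and put $M_n=\sum_{N\le k<n}\eta_k$ and $Y_n=X_n-M_n$. Then

$$Y_{n+1}=e^{D_nA}(Y_n+M_n)-M_n,$$

which is the time-one map of $\dot y=D_n(Ay+AM_n)$. By Lemma 6,

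$$|X_n|\le C_1\Big(|X_N|+\max_{N\le k\le n}|M_k|\Big). \tag{13}$$

Let $0<\delta\le\min(1,a_0^2)$. Let $\nu$ be the first $n\ge N$ at which $|X_n|>r$ or $\sum_{k=N}^n|\alpha_k|^2>\delta$. Splitting $\eta_k$ into its conditional mean and a martingale difference, and using Doob's inequality, gives

$$\mathrm E\sup_{N\le k\le\nu}|M_k|^2\le C_2\,\delta\,(1+r)^2.$$

If $X_n$ is unbounded and $\sum_{k\ge N}|\alpha_k|^2\le\delta$, then $\nu$ is finite and $|X_\nu|>r$. By (13), this event has probability at most

$$\Pr\{|X_N|>r/(2C_1)\}+4C_1^2C_2\,\delta\,(1+r)^2/r^2.$$

Let $r\to\infty$, then $N\to\infty$, and then $\delta\to0$. This proves boundedness w.p.1.

It now follows from (11) that $M_n$ converges w.p.1 to a limit $M_\infty$. Repeat the substitution with $M_n-M_\infty$ in place of $M_n$. The second assertion of Lemma 6 gives $X_n\to0$.

For openness, write $\dot x=D(t)A'x$ in the form of Lemma 6, with $w=(A'-A)x$. If $C_0|A'-A|<1$ in the operator norm, the first assertion shows that $x$ is bounded. The second then shows that $x\to0$.

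Finally, let $A$ be symmetric negative definite. Convergence of relaxation in this case is classical (Ostrowski, 1954), and we verify (S) directly. The energy $-x^\top Ax$ has derivative $-2\sum_iD_{ii}(Ax)_i^2$, so $\mathcal S$ is bounded.

Given $z\ne0$, let $J=\{j:(Az)_j\ne0\}$. Follow any round from $z$ until the rates of the components in $J$ have total integral $\epsilon<1$. Since

$$\frac{d}{dt}(x-z)=DA(x-z)+DAz,$$

we have $|x-z|\le C\epsilon$ during this period. For small $\epsilon$, there is $c>0$ such that $|(Ax)_j|\ge c$ for all $j\in J$ throughout the period. The energy therefore falls by at least $2c^2\epsilon$, an amount independent of the round. No limit of rounds can fix $z$. □
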